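# How Much More Difficult Is RLHF than Standard RL? A Quadratic Law for General Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When human preferences come from a reward function and a known link, reinforcement learning from human feedback (RLHF) reduces to robust reward-based RL with no extra episodes. Wang, Liu and Jin (2023) proved this and asked whether general preferences also admit a reduction to single-player RL. We show that they do, and that the price is a square. Suppose standard RL maximizes the win rate against any fixed opponent in $C$ episodes. Then, at fixed accuracy, a von Neumann winner can be learned in $C^2$ episodes, up to factors logarithmic in $C$ and in the numbers of trajectories and candidate preferences. The reduction is black-box and needs no transition class, eluder dimension, coverage or convexity. We also construct problems on which every RLHF algorithm needs $C^2/\mathrm{polylog}(C)$ episodes, even with deterministic transitions, transitive preferences and unlimited comparisons. The square comes from the requirement that humans compare only trajectories the agent has produced. If synthetic trajectories may be compared, or if the preference is known, the cost is linear in $C$.

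## 1 Introduction

In reinforcement learning (RL), an agent explores an unknown environment and is guided by numerical rewards. In reinforcement learning from human feedback (RLHF), it is guided by a human who says which of two trajectories is better (Christiano et al., 2017; Ouyang et al., 2022). The theory of the first problem is far more developed, so one would like to know how much of it carries over to the second.

Wang et al. (2023) studied this through reductions. For utility-based preferences, their interface runs any robust RL algorithm on comparisons without additional episodes. For general preferences, the goal is a *von Neumann winner*, a policy that no other policy beats on average. Here they reduced to Markov games and adversarial MDPs, and left a reduction to standard RL as an open problem. This leads to a quantitative question:

<p align="center"><b>If standard RL takes C episodes, how many does RLHF from general preferences take?</b></p>

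We show that the worst-case answer is $C^2$. Let $\mathcal X$ be the set of trajectories and $\mathcal M$ the class of candidate preferences, and fix the accuracy.

- **A quadratic reduction (Theorem 1).** Any RL algorithm that maximizes the win rate against a fixed opponent in $C$ episodes yields an RLHF algorithm with $\tilde O(C^2\ln|\mathcal X|\ln|\mathcal M|)$ episodes. The RL algorithm only has to work in the true environment with the true preference.
- **A matching lower bound (Theorem 3).** There are classes, with $\ln|\mathcal X|$ and $\ln|\mathcal M|$ polylogarithmic in $C$, on which standard RL takes $C$ episodes and RLHF takes $\tilde\Omega(C^2)$. The bound is information-theoretic and is not limited to reductions.
- **The cause of the gap (Theorem 2).** Wang et al. require comparisons to be *feasible*: both trajectories must have been generated in the environment. Without this requirement, the cost is linear in $C$.

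Thus general preferences never turn a polynomial sample complexity into an exponential one, provided the two logarithms are polynomial. They can make it polynomially larger, and no interface can avoid this.

### 1.1 Related work

**Preference-based RL.** The closest work is Wang et al. (2023), whose model we use. Their guarantee for general trajectory preferences, like that of Chen et al. (2022), needs a transition class and eluder-type conditions on both transitions and preferences. Theorem 1 replaces these by the learnability of the reward-based problem. For Bradley–Terry bandits, Ben Yahmed et al. (2026) show that preferences can be as statistically efficient as rewards. Theorem 3 rules out such a statement for general preferences.

**Learning von Neumann winners.** Dudík et al. (2015) introduced this objective to dueling bandits, and Munos et al. (2024) studied a regularized version for language models. Swamy et al. (2024) show that one self-playing learner suffices, but it must have no regret against changing rewards. Ye et al. (2024), Lee et al. (2026) and Nan et al. (2026) give online guarantees for regularized contextual problems under eluder-type, coverage-type or bilinear conditions. We use only a PAC algorithm for a fixed reward.

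**Games and best responses.** Solving a game from best-response and value oracles can take exponential time (Hazan and Koren, 2016), and the general bounds of Assos et al. (2023) are exponential in the relevant dimension. Foster et al. (2023) give conditions on a model class under which multi-agent complexity is controlled by single-agent complexity.

**Techniques.** For a known payoff matrix, our play update is an entropic version of the dual method of Juditsky and Nemirovski (2016). We also use multiplicative weights (Freund and Schapire, 1997) and version-space elimination (Littlestone, 1988). Lemma A.2 sharpens a change-of-measure argument of Wang et al. (2023). The lower bound uses the cover-free property of Reed–Solomon codes (Kautz and Singleton, 1964) and random-sign sketches (Charikar et al., 2002). The new parts are the treatment of opponents whose rewards cannot be obtained from feasible comparisons, and the construction showing that its cost is optimal.

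## 2 Preliminaries

We consider an episodic MDP with unknown transitions. Each episode produces an observed *outcome* in a finite set $\mathcal X$, which is what the human evaluates. For trajectory preferences, $\mathcal X=(\mathcal S\times\mathcal A)^H$. For final-state preferences, $\mathcal X=\mathcal S$. Policies may be randomized and history-dependent, and we identify a policy with its distribution over outcomes. Since the transitions are unknown, so is the set of distributions that policies can induce.

### 2.1 General preferences

We write a preference as the skew-symmetric function
$$A(x,x')=2\Pr[x\succ x']-1\in[-1,1],$$
extended bilinearly to distributions. The learner knows a finite class $\mathcal M$ containing the true preference $A^\star$. A *comparison* of $x$ and $x'$ returns an independent sign with mean $A^\star(x,x')$. Unless stated otherwise, comparisons must be **feasible**: both outcomes must have occurred in earlier episodes.

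**Definition 1.** A policy $\pi$ is an *$\epsilon$-von Neumann winner* if $\max_{\pi'}A^\star(\pi',\pi)\le\epsilon$.

The left side equals the duality gap used by Wang et al. (2023).

### 2.2 Standard RL

An *opponent* is any distribution $\nu\in\Delta(\mathcal X)$. It defines the reward $A^\star(\cdot,\nu)$, the centered win rate against $\nu$. The reward class associated with $\mathcal M$ is
$$\mathcal R(\mathcal M)=\{A(\cdot,\nu):A\in\mathcal M,\ \nu\in\Delta(\mathcal X)\}.$$

**Definition 2.** In *standard RL against $\nu$*, each episode with outcome $x$ is followed by a noisy reward in $[-2,2]$ with conditional mean $A^\star(x,\nu)$. An algorithm has *sample complexity $C$ at accuracy $\epsilon$* if, for every $\nu$ and every such noise, it uses at most $C$ episodes and returns an $\epsilon$-optimal policy with probability at least $2/3$.

The algorithm is *informed* if it receives $\nu$ as input. Otherwise it is an ordinary RL algorithm for the reward class $\mathcal R(\mathcal M)$. Our upper bound accepts informed algorithms, and the RL algorithm in our lower bound is uninformed. The results therefore hold under either convention.

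**Notation.** For $y\in[-1,1]$, let $\mathsf b(y)$ be the $\{-2,2\}$-valued random variable with mean $y$. For a list of outcomes $z=(z_1,\dots,z_n)$, let $A(z,x)=(A(z_k,x))_{k\le n}\in\mathbb R^n$. Norms are Euclidean. For a function $f$ on $\mathcal X$, let $f(\nu)=\mathbb E_{x\sim\nu}f(x)$. The notation $\tilde O$ hides factors polylogarithmic in $C$, $1/\epsilon$, $1/\delta$, $\ln|\mathcal X|$ and $\ln|\mathcal M|$.

## 3 Reducing RLHF to Standard RL

If $\nu$ is supported on outcomes we have already produced, one feasible comparison supplies one reward against $\nu$. A best response to such an opponent may improve on it only slightly, however, and a chain of such improvements can be very long. To move faster, we train against opponents that may be unreachable. We cannot ask the human about them, so we simulate their rewards and then audit the result with feasible comparisons.

### 3.1 Simulation and audit

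Algorithm 1 keeps a set $V$ of candidate preferences and simulates rewards from their average $\bar A$. This average need not belong to $\mathcal M$, so the RL algorithm has no guarantee for it.

After each run, we compute the *leakage* $\lambda_t(x)$. It measures how much the candidates disagree about comparisons between $x$ and the outcomes visited in that run. If the opponent has small leakage, the run was statistically close to a true run for most candidates, and we use its output. Otherwise we move the opponent away from outcomes with large leakage.

Below, $\mathscr A$ is the RL algorithm amplified to high confidence. It has accuracy $\gamma$ and uses exactly $n$ episodes. All parameters are set in Appendix A.1.

---

**Algorithm 1: Simulate and Audit**

1. Set $V\leftarrow\mathcal M$.
2. **Start an epoch.** Let $\bar A$ be the average of $V$, let $\nu_1$ be uniform on $\mathcal X$, and set $\kappa\leftarrow0$.

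*Simulation.* For $t=1,2,\dots$, while $\kappa\le\ln|\mathcal X|$, perform Steps 3–5.

3. Run $\mathscr A$ against $\nu_t$ with simulated rewards $\mathsf b(\bar A(x,\nu_t))$. Let $\pi_t$ be its output and $z_t\in\mathcal X^n$ its outcomes. Define
$$\lambda_t(x)=\mathbb E_{A\sim\mathrm{Unif}(V)}\|A(z_t,x)-\bar A(z_t,x)\|.$$
4. **Cut round**, if $\lambda_t(\nu_t)>1/2$. Set
$$\nu_{t+1}(x)\propto\nu_t(x)e^{-\lambda_t(x)/(2\sqrt n)},\qquad \kappa\leftarrow\kappa+\tfrac1{16\sqrt n}.$$
5. **Play round**, otherwise. Let $B_t$ be the average of
$$G_t=\{A\in V:\|A(z_t,\nu_t)-\bar A(z_t,\nu_t)\|\le1\}.$$
Let $\mu_t$ be the empirical distribution of $m$ fresh outcomes of $\pi_t$. Set
$$\ell_t(x)=B_t(\mu_t,x)-B_t(\nu_t,x),\qquad \nu_{t+1}(x)\propto\nu_t(x)e^{-\gamma\ell_t(x)},\qquad\kappa\leftarrow\kappa+\gamma^2.$$

*Audit.*

6. Let $\bar\pi$ and $\bar\mu$ be the uniform mixtures of $\pi_t$ and $\mu_t$ over the play rounds. Run $\mathscr A$ against $\bar\mu$ with rewards $\mathsf b(y)$, where $y$ compares the current outcome with a draw from $\bar\mu$. Call the output $\pi'$. If there was no play round, take any $\pi'$ instead. Let $\mu'$ be the empirical distribution of $m$ fresh outcomes of $\pi'$.
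7. For each play round, let $a_t$ be the mean of $m_0$ comparisons between independent draws from $\mu'$ and $\mu_t$. If there was a play round and the average of the $a_t$ is at most $8\gamma$, **return** $\bar\pi$.
8. **Regret test.** For each play round, mark every $A\in G_t$ with
$$D_t(A):=A(\mu_t,\nu_t)-A(\mu',\nu_t)+A(\mu',\mu_t)<a_t-4\gamma.$$
9. **Leakage test.** If $\lambda_t(x)>1/8$ for some cut round $t$ and some $x\in\mathrm{supp}(\mu')$, choose one such pair. Compare each entry of $z_t$ with $x$ a total of $s$ times, obtaining the vector of means $\hat y$. Let $\hat A\in V$ minimize $\|A(z_t,x)-\hat y\|$. Mark every $A\in V$ with $\|A(z_t,x)-\hat A(z_t,x)\|>1/32$.
10. Delete the marked candidates from $V$ and go to Step 2.

---

Every comparison in Algorithm 1 is feasible.

**Theorem 1.** *Let $|\mathcal X|,|\mathcal M|\ge2$ and $\epsilon,\delta\in(0,1)$. Suppose a possibly informed RL algorithm has sample complexity $C$ at accuracy $\epsilon/24$ for the true environment and preference. Put $\bar C=C+\epsilon^{-4}\ln|\mathcal X|$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-von Neumann winner using*
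$$\tilde O\big(\bar C^{2}\ln|\mathcal X|\ln|\mathcal M|\big)\ \text{episodes}\qquad\text{and}\qquad\tilde O\big(\bar C^{3/2}\ln^2|\mathcal M|\big)\ \text{comparisons}.$$

The proof is in Appendix A. Its main step shows that a failed audit deletes an $\Omega(1/\sqrt n)$ fraction of $V$. Otherwise the updates would decrease $\mathrm{KL}(\mu'\|\nu_t)$ by more than its initial value. There are thus $O(\sqrt n\ln|\mathcal M|)$ epochs, each with $O(\sqrt n\ln|\mathcal X|)$ runs of $n$ episodes.

**Comparison with other approaches.** Optimistic methods add exploration bonuses, and plug-in methods optimize an estimated preference. Used with a black box, both can require RL guarantees for rewards other than the true win rates. Self-play requires guarantees for changing rewards. Theorem 1 assumes a guarantee only for the fixed rewards $A^\star(\cdot,\nu)$.

### 3.2 An instantiation

**Example 1 (Low Bellman rank).** Rescale the terminal reward to $[0,1]$. Suppose that for each $\nu$ we have a class of at most $F$ value functions that contains the optimal $Q$-function against $\nu$ and has Bellman rank at most $d$. OLIVE (Jiang et al., 2017) then has sample complexity $\tilde O(d^2H^3|\mathcal A|\ln F/\epsilon^2)$, omitting the logarithm of its norm parameter. Theorem 1 gives an $\epsilon$-von Neumann winner in
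$$\tilde O\Big(\big(d^2H^3|\mathcal A|\epsilon^{-2}\ln F+\epsilon^{-4}\ln|\mathcal X|\big)^2\ln|\mathcal X|\ln|\mathcal M|\Big)$$
episodes. This needs neither a transition class nor Bellman completeness, and the value class may change with the opponent.

### 3.3 Extension to synthetic comparisons

Cut rounds are needed only because the true rewards against $\nu_t$ are unavailable. When they are available, the square disappears.

**Theorem 2.** *Assume the RL guarantee of Theorem 1, and put $C'=C+\epsilon^{-2}\ln|\mathcal X|$. An $\epsilon$-von Neumann winner can be learned with probability at least $1-\delta$ using*

1. *$\tilde O(C'\epsilon^{-3}\ln|\mathcal X|\ln|\mathcal M|)$ episodes and comparisons, if arbitrary outcomes may be compared;*
2. *$\tilde O(C'\epsilon^{-2}\ln|\mathcal X|)$ episodes, if $A^\star$ is known.*

## 4 RLHF Can Be Quadratically Harder

We now show that no algorithm improves the exponent in Theorem 1.

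**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $c_\epsilon>0$ and infinitely many $C$ for which the following holds. There are a class $\mathcal P$ of deterministic MDPs and a class $\mathcal M$ of final-state preferences, with $\ln|\mathcal X|=O(\ln^2C)$ and $\ln|\mathcal M|=O(\ln C)$, such that:*

1. *A single uninformed RL algorithm has sample complexity $C$ at accuracy $\epsilon$ on every instance in $\mathcal P\times\mathcal M$.*
2. *Every RLHF algorithm that uses at most $c_\epsilon C^2/\ln^8C$ episodes has an instance in $\mathcal P\times\mathcal M$ on which it returns a $\frac12$-von Neumann winner with probability below $1/4$. This holds however many feasible comparisons it makes.*

*Every $A\in\mathcal M$ has an outcome that beats all others. It is also transitive: $A(x,x')\ge0$ and $A(x',x'')\ge0$ imply $A(x,x'')\ge0$.*

The proof is in Appendix B. Let $q\approx\sqrt C$. The best outcome is always one action away, but its index is hidden in the preference. The environment also contains a ladder of about $q^2$ *genuine tokens*, among many forged tokens that no policy can produce. One step up the ladder costs about $q^2$ episodes.

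Standard RL succeeds in one of two ways. If the opponent's tokens are mostly genuine, the rewards reveal them, and one step from near the top of the opponent beats almost all of it. If many are forged, the rewards reveal the hidden index through a signal of size about $1/q$, or narrow it to a short list. Both cases cost $\tilde O(q^2)$ episodes. Feasible comparisons never involve forged tokens, and we show that an RLHF algorithm must pay for the whole ladder.

The ladder has about $q$ blocks of about $q$ tokens. These two factors correspond to the two factors of $\sqrt n$ in Theorem 1. Within a block, each certificate of forgery exposes only a $1/q$ fraction of the tokens. Across blocks, each new block exposes only about a $1/q$ fraction of the candidate preferences.

Each episode has a single decision, so the gap does not come from credit assignment. Writing actions bit by bit gives the same result with two actions and horizon $O(\ln^2C)$.

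**Corollary 4.** *Fix $\epsilon\in(0,1/2]$. For a class $\mathcal P\times\mathcal M$, let $N_{\rm RL}\ge1$ be the minimax number of episodes for standard RL at accuracy $\epsilon/24$. Let $N_{\rm HF}$ be that for finding an $\epsilon$-von Neumann winner with probability $2/3$. For $p\ge0$, a bound*
$$N_{\rm HF}\le O_\epsilon(N_{\rm RL}^{\,p})\cdot\mathrm{polylog}(N_{\rm RL},|\mathcal X|,|\mathcal M|)$$
*holds for all classes if and only if $p\ge2$.*

This follows from Theorem 1 and from Theorem 3 applied at accuracy $\epsilon/24$.

## 5 Conclusion

Learning a von Neumann winner reduces to standard single-player RL, which answers the question of Wang et al. (2023). In the worst case the sample complexity is squared, and this is caused by the restriction to feasible comparisons. Three questions remain.

1. Our bounds match in the exponent of $C$. The optimal dependence on $\epsilon$, $\ln|\mathcal X|$ and $\ln|\mathcal M|$ is open, as is the optimal number of comparisons.
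2. Algorithm 1 enumerates $\mathcal X$ and $\mathcal M$. Which structured classes allow a computationally efficient reduction?
3. Theorems 2 and 3 treat unlimited synthetic comparisons and none. What is the tradeoff between them?

## Appendix A. Proofs for Section 3

### A.1 Parameters and robustness

Let $\gamma=\epsilon/12$. Choose a large absolute constant $c_1$, then a large absolute constant $c_2$, and set
$$\delta_1=\frac1{c_2}\Big(\frac{\delta}{\bar C\ln|\mathcal X|\ln|\mathcal M|}\Big)^2,\qquad \iota=\ln\frac1{\delta_1},\qquad n=\lceil c_1\bar C\iota^2\rceil,$$
$$m=\Big\lceil\frac2{\gamma^2}\ln\frac{2|\mathcal X|}{\delta_1}\Big\rceil,\qquad m_0=\Big\lceil\frac2{\gamma^2}\ln\frac2{\delta_1}\Big\rceil,\qquad s=\Big\lceil8192\ln\frac{|\mathcal M|}{\delta_1}\Big\rceil.$$
In particular, $n\ge\max\{\gamma^{-4},m\}$. We halt the algorithm if $V$ becomes empty or after $\lfloor64\sqrt n\ln|\mathcal M|\rfloor+1$ epochs.

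**Lemma A.1.** *There is an RL algorithm $\mathscr A$ that uses exactly $n$ episodes and, against every $\nu$, returns a $\gamma$-optimal policy with probability at least $1-\delta_1^2/4$.*

*Proof.* Run the given algorithm $O(\iota)$ times, so that some output is $\gamma/2$-optimal except with probability $\delta_1^2/8$. Execute each output for $O(\iota/\gamma^2)$ episodes, so that all values are estimated within $\gamma/4$ except with probability $\delta_1^2/8$. Return the empirical best, and pad the run to $n$ episodes. ∎

The next lemma allows the rewards to be arbitrarily wrong on outcomes that the run does not visit.

**Lemma A.2.** *Fix $\nu$ and $f:\mathcal X\to[-1,1]$. Run $\mathscr A$ against $\nu$ with rewards $\mathsf b(f(x))$. Let $z_1,\dots,z_n$ be its outcomes and $\Delta_k=f(z_k)-A^\star(z_k,\nu)$. With probability at least $1-\delta_1$, either $\sum_k\Delta_k^2>1$ or the output is $\gamma$-optimal for $A^\star(\cdot,\nu)$.*

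*Proof.* Let $\mathbb P_f$ be the law of this run, and $\mathbb P_\star$ its law under rewards $\mathsf b(A^\star(x,\nu))$. The likelihood ratio $L=d\mathbb P_f/d\mathbb P_\star$ has one factor for each reward. Under $\mathbb P_\star$, given the past and $z_k$, the $k$-th reward equals $2$ with some probability $p\in[1/4,3/4]$. The $k$-th factor therefore has conditional second moment
$$1+\frac{(\Delta_k/4)^2}{p(1-p)}\le e^{\Delta_k^2/3}.$$
Hence $\mathbb E_\star[L^2\exp(-\sum_k\Delta_k^2/3)]\le1$.

Let $E=\{\sum_k\Delta_k^2\le1\}$, and let $F$ be the event that the output is not $\gamma$-optimal. By Cauchy–Schwarz,
$$\mathbb P_f(E\cap F)\le\sqrt{\mathbb E_\star[L^2\mathbf 1_E]\,\mathbb P_\star(F)}\le e^{1/6}\delta_1/2\le\delta_1.\qquad∎$$

### A.2 The good event

**Lemma A.3.** *With probability at least $1-\delta$, the following hold throughout the algorithm.*

- **(a)** *In every play round with $A^\star\in G_t$, the policy $\pi_t$ is $\gamma$-optimal against $\nu_t$.*
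- **(b)** *Every run in Step 6 returns a $\gamma$-optimal policy against $\bar\mu$.*
- **(c)** *Every empirical distribution $\mu$ formed from a policy $\pi$ in Step 5 or 6 satisfies $\max_x|A^\star(\mu,x)-A^\star(\pi,x)|\le\gamma$.*
- **(d)** *Every estimate satisfies $|a_t-A^\star(\mu',\mu_t)|\le\gamma$.*
- **(e)** *The leakage test never marks $A^\star$.*

*Proof.* We show that each instance of each statement fails with conditional probability at most $\delta_1$.

For (a), use Lemma A.2 with $f=\bar A(\cdot,\nu_t)$. For (b), the rewards in Step 6 have exactly the law $\mathsf b(A^\star(x,\bar\mu))$, so Lemma A.1 applies. Statements (c) and (d) follow from Hoeffding's inequality, with a union bound over $x$ for (c).

For (e), suppose $A^\star\in V$ and write $\hat y=A^\star(z_t,x)+\xi$. The coordinates of $\xi$ are independent, centered and sub-Gaussian with variance proxy $1/s$. Consider a candidate $A$ for which $v=A(z_t,x)-A^\star(z_t,x)$ has $\|v\|>1/32$. It fits $\hat y$ at least as well as $A^\star$ only if $\langle\xi,v\rangle\ge\|v\|^2/2$. This has probability at most $e^{-s\|v\|^2/8}\le\delta_1/|\mathcal M|$. If no such candidate does so, then $A^\star$ is not marked.

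An epoch has at most $16\sqrt n\ln|\mathcal X|+1$ cut rounds and $\gamma^{-2}\ln|\mathcal X|+1$ play rounds. There are therefore $O(n\ln|\mathcal X|\ln|\mathcal M|)$ instances in total. The choice of $\delta_1$ completes the union bound. ∎

We work on this event for the rest of Appendix A.

**Lemma A.4.** *The true preference is never deleted, and any returned policy is an $\epsilon$-von Neumann winner.*

*Proof.* Suppose $A^\star\in G_t$. By (a), $A^\star(\pi_t,\nu_t)\ge A^\star(\pi',\nu_t)-\gamma$. Applying (c) twice gives
$$A^\star(\mu_t,\nu_t)-A^\star(\mu',\nu_t)\ge-3\gamma.$$
With (d), this yields $D_t(A^\star)\ge a_t-4\gamma$. So the regret test does not mark $A^\star$, and by (e) neither does the leakage test.

If the algorithm returns, then $A^\star(\mu',\bar\mu)\le9\gamma$ by (d). For any policy $\pi$, statements (c), (b) and (c) give in turn
$$A^\star(\pi,\bar\pi)\le A^\star(\pi,\bar\mu)+\gamma\le A^\star(\pi',\bar\mu)+2\gamma\le A^\star(\mu',\bar\mu)+3\gamma\le12\gamma=\epsilon.\qquad∎$$

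### A.3 Progress in an epoch

**Lemma A.5.** *An epoch that does not return deletes at least a $1/(64\sqrt n)$ fraction of $V$. If its leakage test is not triggered, it deletes more than a $\gamma/8$ fraction.*

*Proof.* Let $\theta$ be the fraction deleted.

**Case 1: the leakage test is triggered at $(t,x)$.** The vectors $A(z_t,x)$ of two surviving candidates are within $1/16$ of each other. Those of any two candidates are within $2\sqrt n$. For independent uniform $A,A'\in V$, Jensen's inequality gives
$$\frac18<\lambda_t(x)\le\mathbb E\|A(z_t,x)-A'(z_t,x)\|\le\frac1{16}+4\theta\sqrt n.$$
Hence $\theta>1/(64\sqrt n)$.

**Case 2: the leakage test is not triggered.** Since $\gamma/8\ge1/(64\sqrt n)$, it suffices to derive a contradiction from $\theta\le\gamma/8$. Define the gain of round $t$ as
$$g_t=\mathbb E_{x\sim\mu'}\ln\frac{\nu_{t+1}(x)}{\nu_t(x)}.$$
The gains telescope and $\nu_1$ is uniform, so
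$$\sum_tg_t\le\ln|\mathcal X|.\tag{1}$$

*Cut rounds.* Put $u=\lambda_t/(2\sqrt n)$, which takes values in $[0,1]$. On this interval $e^{-u}\le1-u/2$. Also $\lambda_t(\nu_t)>1/2$ and $\lambda_t(\mu')\le1/8$. Therefore
$$g_t=-u(\mu')-\ln\mathbb E_{\nu_t}e^{-u}\ge\frac{u(\nu_t)}2-u(\mu')\ge\frac1{16\sqrt n}.\tag{2}$$

*Play rounds.* By convexity of the norm,
$$\mathbb E_A\|A(z_t,\nu_t)-\bar A(z_t,\nu_t)\|\le\lambda_t(\nu_t)\le\tfrac12.$$
Markov's inequality gives $|G_t|\ge|V|/2$. So at most a $2\theta$ fraction of $G_t$ is deleted. Its surviving members have $D_t(A)\ge a_t-4\gamma$, and all its members have $D_t(A)\ge-3\ge a_t-4$. Averaging over $G_t$,
$$D_t(B_t)\ge a_t-4\gamma-8\theta\ge a_t-5\gamma.$$
Since $B_t$ is skew-symmetric, $\ell_t(\nu_t)-\ell_t(\mu')=D_t(B_t)$. Since $|\ell_t|\le2$, Hoeffding's lemma gives
$$g_t\ge\gamma\big(\ell_t(\nu_t)-\ell_t(\mu')\big)-2\gamma^2\ge\gamma a_t-7\gamma^2.\tag{3}$$

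The epoch did not return, so either there is no play round or the $a_t$ average more than $8\gamma$. By (3), the play rounds gain at least $\gamma^2$ each on average. Together with (2), this shows that $\sum_tg_t$ is at least the final value of $\kappa$. That value exceeds $\ln|\mathcal X|$, contradicting (1). ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* After $k$ epochs that do not return, Lemmas A.4 and A.5 give
$$1\le|V|\le|\mathcal M|e^{-k/(64\sqrt n)}.$$
So the algorithm returns within the allowed number of epochs. Its output is correct by Lemma A.4.

An epoch has $O(\sqrt n\ln|\mathcal X|)$ rounds. Each round, and the audit, uses at most $n+m\le2n$ episodes. The number of comparisons in an epoch is at most
$$n+(\gamma^{-2}\ln|\mathcal X|+1)m_0+ns=\tilde O(n\ln|\mathcal M|).$$
Multiply by the $O(\sqrt n\ln|\mathcal M|)$ epochs and use $n=\tilde O(\bar C)$. ∎

*Proof of Theorem 2.* In Step 3, supply the true rewards against $\nu_t$, using synthetic comparisons or the known $A^\star$. Declare every round a play round, with $G_t=V$. Omit the padding in Lemma A.1, so that a round costs $\tilde O(C')$ episodes.

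Lemma A.3(a) now follows directly from Lemma A.1. Lemma A.4 and Case 2 of Lemma A.5 are unchanged. Hence there are at most $8\gamma^{-1}\ln|\mathcal M|+1$ epochs, each with at most $\gamma^{-2}\ln|\mathcal X|+1$ rounds. This proves the first claim.

If $A^\star$ is known, take $\mathcal M=\{A^\star\}$ and replace $\ln|\mathcal M|$ by $1$ in $\delta_1$. Nothing can be deleted, so the first epoch returns. ∎

## Appendix B. Proof of Theorem 3

### B.1 The construction

Let $\alpha=\epsilon/40$, and let $q$ be a prime that is sufficiently large in terms of $\epsilon$. Set
$$K=\lceil2000\ln q\rceil,\quad J=\Big\lfloor\frac q{20K}\Big\rfloor,\quad d=\lceil10\log_2q\rceil,\quad R=\Big\lfloor\frac q{2d}\Big\rfloor.$$
The preferences are indexed by $I=[q^5]$, and $i_b$ denotes bit $b$ of $i\in I$. A *label* is a pair $(j,\beta)\in\Lambda=[J]\times[q^7]$, and $j$ is its *block*.

**Lemma B.1.** *There are maps $c_1,\dots,c_K:I\sqcup\Lambda\to[q]$ with the following properties.*

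- **(a)** *For every $k$ and $w$, at most a $2/q$ fraction of $i\in I$ have $c_k(i)=w$.*
- **(b)** *For all $I'\subseteq I$ and $\Lambda'\subseteq\Lambda$ of size $64q$, at least a $1/(16q)$ fraction of the triples $(i,g,k)\in I'\times\Lambda'\times[K]$ have $c_k(i)=c_k(g)$.*

*Proof.* Choose all values independently and uniformly. By the Chernoff bound, (a) fails with probability at most $Kq\,e^{-q^4/3}$.

Call a set of size $64q$ *balanced at $k$* if fewer than $q/4$ symbols occur fewer than $32$ times among its $c_k$-values. If it is not balanced, some $\lceil q/4\rceil$ symbols together occur less than half their expected number of times, and this expectation is at least $16q$. That has probability at most $2^qe^{-2q}$.

For fixed $I'$ and $\Lambda'$, both are therefore balanced at $k$ except with probability $e^{-q}$. In that case at least $q/2$ symbols occur at least $32$ times in both. The fraction of pairs that agree at $k$ is then at least
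$$\frac{(q/2)\,32^2}{(64q)^2}=\frac1{8q}.$$
The probability that this fails for more than half of the $k$ is at most $2^Ke^{-qK/2}$. There are at most $(q^{13})^{64q}=e^{832q\ln q}$ choices of $(I',\Lambda')$, so the union bound tends to zero. ∎

Fix such maps. We say that $i$ *watches* a label $g$ if $c_k(i)=c_k(g)$ for some $k$.

**Outcomes.** The set $\mathcal X$ consists of the following.

- Two symbols $\top$ and $\bot$, and a *guess* $s_i$ for each $i\in I$.
- *Tokens* $(j,\beta,f)$. Here $(j,\beta)$ is a label, and $f\in\mathbb F_q[X]$ has degree $d$ and leading coefficient $r\in\{1,\dots,R\}$. The *level* of the token is $(j,r)$, ordered lexicographically.
- *Probes* $(\zeta,b,v)$. Here $b$ is a bit position, $v\in\{0,1\}$, and $\zeta$ is a *certificate*. A certificate is the symbol $\mathsf{free}$, a label, or a *point* $(j,u,w)\in[J]\times\mathbb F_q^2$.
- *Readers* $(\phi,\chi)$. Here $\phi$ is one of the following *features* of a token $x=(j,\beta,f)$:
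$$x,\qquad(j,\beta),\qquad c_k(j,\beta)\ \ (k\in[K]),\qquad\phi_u(x)=(j,\beta,f(u))\ \ (u\in\mathbb F_q).$$
Feature values are encoded in $\{0,1\}^L$ with $L=O(\ln^2q)$, and $\chi(w)=(-1)^{\langle a,w\rangle+a_0}$ for some $(a,a_0)\in\{0,1\}^{L+1}$.

Thus $\ln|\mathcal X|=O(\ln^2q)$.

**Preferences.** Fix $i\in I$. A label certificate *covers* the tokens with that label. A point certificate $(j,u,w)$ covers the tokens in block $j$ with $f(u)=w$. The certificate $\mathsf{free}$ covers $s_i$, $\top$, and the tokens whose labels $i$ watches.

Rank $s_i$ first, then $\top$, then the tokens in decreasing order of level. All other outcomes are tied last. Let $A_i(x,x')$ be $1$, $0$ or $-1$ according as $x$ is ranked above, with or below $x'$. There are two exceptions, in which $A_i(x,x')=-A_i(x',x)=1-\alpha$:

- $x'=(\zeta,b,v)$ is a probe, $\zeta$ covers $x$, and $v=i_b$;
- $x'=(\phi,\chi)$ is a reader, $x$ is a token, and $\chi(\phi(x))=1$.

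Let $\mathcal M=\{A_i:i\in I\}$. The exceptions preserve signs, so $A_i$ is transitive and $s_i$ beats every other outcome. Moreover, $A_i(s_i,x')\ge A_i(x,x')-\alpha$ for all $x,x'$. So $s_i$ is $\alpha$-optimal against every opponent.

**Environments.** A *request* is a label, a token or a point. An environment is specified by:

- keys $\beta_1=1$ and $\beta_2,\dots,\beta_J\in[q^7]$;
- polynomials $f_{j,r}$ of degree $d$ with leading coefficient $r$, for $j\in[J]$ and $r\in[R]$;
- a password in $[q^2]$ for each request.

The labels $(j,\beta_j)$ are *correct*, and the tokens $x_{j,r}=(j,\beta_j,f_{j,r})$ are *genuine*. The *successor* of a genuine token is the next genuine token in level order. The successor of $x_{J,R}$ is $\top$.

An episode consists of one action, which determines the final state. Every guess, reader and probe with certificate $\mathsf{free}$ has an action that produces it directly. Every other action consists of a request, a password and a pair $(b,v)$. A wrong password produces $\bot$. The right password *opens* the request, with the following outcome.

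| Request | Outcome |
|---|---|
| Label $(j,\beta)$ | $x_{j,1}$ if the label is correct; otherwise the probe $((j,\beta),b,v)$ |
| Token $x$ | The successor of $x$ if $x$ is genuine; otherwise $\bot$ |
| Point $(j,u,w)$ | $\bot$ if $f_{j,r}(u)=w$ for some $r$; otherwise the probe $((j,u,w),b,v)$ |

Let $\mathcal P$ be the class of all these environments. In each of them, only genuine tokens can be produced. No label or point certificate that can be produced covers a genuine token.

### B.2 Standard RL takes $O_\epsilon(q^2\ln^3q)$ episodes

Fix an environment, an index $i$ and an opponent $\nu$, all unknown to the algorithm. Put $\tau=\alpha/(64q)$. For a feature $\phi$, let $\nu_\phi(w)$ be the $\nu$-mass of the tokens with $\phi(x)=w$. Call a value $w$ *heavy* if $\nu_\phi(w)\ge\tau$, and *light* otherwise. We use two subroutines.

**Reading a feature.** The mean reward of the reader $(\phi,\chi)$ is
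$$\text{const}+\frac\alpha2\sum_w\nu_\phi(w)\chi(w),$$
where the constant does not depend on $\chi$. For uniformly random $\chi$, the signs $\chi(w)$ are unbiased and pairwise independent. So if $y$ is the reward, $2y\chi(w)/\alpha$ has mean $\nu_\phi(w)$ and magnitude at most $4/\alpha$.

By Azuma's inequality and a union bound, $O_\epsilon(q^2\ln^2q)$ episodes give estimates with $|\hat\nu_\phi(w)-\nu_\phi(w)|\le\tau/4$ for all $w$, except with probability $1/q$. On this event, the numbers $\max\{\hat\nu_\phi(w)-\tau/4,0\}$ sum to at most one. A *draw from $\phi$* picks $w$ with this probability, and otherwise picks nothing. It picks each heavy value with probability at least half its mass. If the sum exceeds one, the draw picks nothing.

**Decoding a certificate.** For each bit position $b$,
$$A_i\big((\zeta,b,i_b),\nu\big)-A_i\big((\zeta,b,1-i_b),\nu\big)=\alpha\,\nu(\text{outcomes covered by }\zeta).$$
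Play both probes $O_\epsilon(q^2\ln q)$ times, and choose the bit with the larger average reward. If $\zeta$ covers mass at least $\tau$, this recovers $i$ with probability $1-o(1)$. It uses $O_\epsilon(q^2\ln^2q)$ episodes in total.

**The algorithm.** To open a request, try all $q^2$ passwords. If this produces a probe, its password gives access to all probes with the same certificate.

1. Read the token feature, the label feature and the $K$ features $c_k$. Open the label $(1,1)$.
2. Repeat the following $\lceil50/\alpha\rceil$ times. Draw a label and open it. Draw a token and open it. Choose $u\in\mathbb F_q$ uniformly, read $\phi_u$, draw a value $(j,\beta,w)$, and open the point $(j,u,w)$.
3. Decode $\mathsf{free}$ and every certificate obtained.
4. Using Step 1, estimate for every $i'\in I$ the score
$$S(i')=\frac1K\sum_k\nu_{c_k}(c_k(i')).$$
5. Form a list of candidates. It contains every token or $\top$ obtained, every decoded guess, and the $64q$ guesses with the smallest estimated scores. Estimate each candidate's reward within $\epsilon/4$, and return the action that produced the best one.

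The $O_\epsilon(\ln q)$ readings dominate the cost, which is $O_\epsilon(q^2\ln^3q)$. With probability $1-o(1)$, all readings and final estimates are accurate, and every certificate covering mass at least $\tau$ is decoded correctly.

It remains to show that the list contains an $\epsilon/2$-optimal outcome, except with probability $2e^{-5}+o(1)$. There are five cases. In the first four, the list contains $s_i$.

**Case 1: $\nu(s_i)+\nu(\top)\ge\alpha$.** Then $\mathsf{free}$ covers mass at least $\tau$.

**Case 2: light labels have total mass at least $2\alpha$.** Take any $I'\subseteq I$ of size $64q$. By Lemma B.1(b), fewer than $64q$ labels $g$ have $c_k(i')=c_k(g)$ for less than a $1/(16q)$ fraction of the pairs $(i',k)\in I'\times[K]$. The remaining light labels have mass at least $2\alpha-64q\tau=\alpha$. So the average score over $I'$ is at least $\alpha/(16q)=4\tau$. It follows that fewer than $64q$ indices have score below $4\tau$.

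If $S(i)\ge\tau$, then $\mathsf{free}$ covers mass at least $\tau$. If $S(i)<\tau$, then every index whose estimated score is at most that of $i$ has true score below $3\tau/2$. So $i$ is among the $64q$ indices selected in Step 5.

**Case 3: heavy incorrect labels have total mass at least $\alpha$.** Each repetition draws one with probability at least $\alpha/2$. Opening it gives a certificate that covers mass at least $\tau$. All repetitions miss with probability at most $e^{-5}$.

**Case 4: for some $j$, the non-genuine tokens with label $(j,\beta_j)$ have mass at least $\alpha$.** The polynomial of such a token differs from each $f_{j,r}$. It therefore agrees with one of them on at most $Rd\le q/2$ points.

Call a value $(j,\beta_j,w)$ of $\phi_u$ *useful* if $w\ne f_{j,r}(u)$ for all $r$. On average over $u$, useful values have mass at least $\alpha/2$. The light ones have mass at most $q\tau\le\alpha/4$. So each repetition draws a heavy useful value with probability at least $(1-1/q)\alpha/8\ge\alpha/10$. Opening the corresponding point gives a certificate that covers mass at least $\tau$. All repetitions miss with probability at most $e^{-5}$.

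**Case 5: none of the above.** Let $x^+$ be the highest-ranked outcome among the tokens and $\top$ obtained. It exists because of Step 1. Except with probability $2e^{-5}$, both of the following hold:

- **(i)** heavy correct labels in blocks after that of $x^+$ have mass below $\alpha$;
- **(ii)** heavy genuine tokens ranked at least as high as $x^+$ have mass below $\alpha$.

Both sets are empty if $x^+=\top$.

For (i), let $j^\circ$ be the largest block such that the heavy correct labels in blocks $j\ge j^\circ$ have mass at least $\alpha$. If there is none, (i) is immediate. Otherwise each repetition draws such a label with probability at least $\alpha/2$, and opening it gives a token in block $j^\circ$ or later.

For (ii), let $x^\circ$ be the highest genuine token such that the heavy genuine tokens at or above it have mass at least $\alpha$. If there is none, (ii) is immediate. Otherwise each repetition draws one of them with probability at least $\alpha/2$, and its successor is strictly above $x^\circ$.

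Every outcome not strictly below $x^+$ belongs to one of the following groups.

| Group | Mass is below |
|---|---|
| $s_i$ and $\top$ | $\alpha$ |
| Tokens with light labels | $2\alpha$ |
| Tokens with heavy incorrect labels | $\alpha$ |
| Tokens with heavy correct labels in later blocks | $\alpha$ |
| Non-genuine tokens with the label of $x^+$ | $\alpha$ |
| Light genuine tokens in the block of $x^+$ | $R\tau<\alpha$ |
| Heavy genuine tokens ranked at least as high as $x^+$ | $\alpha$ |

The total is below $8\alpha$. Hence
$$A_i(x^+,\nu)\ge(1-\alpha)(1-8\alpha)-8\alpha\ge1-17\alpha\ge1-\epsilon/2,$$
and $x^+$ is $\epsilon/2$-optimal.

This proves part 1 of Theorem 3 with $C=\Theta_\epsilon(q^2\ln^3q)$.

### B.3 RLHF takes $\Omega(q^4/\ln^2q)$ episodes

Consider an algorithm that uses at most $N=\lfloor JRq^2/50\rfloor\le q^4$ episodes. Draw $i$, the keys $\beta_2,\dots,\beta_J$, the polynomials and the passwords independently and uniformly.

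Define the *null preference* $A_0$ in the same way as $A_i$, except that all guesses are ranked last and there are no probe exceptions. The *null run* is the run of the algorithm with comparisons answered by $A_0$. It is independent of $i$. Since $A_0$ is a fixed function, the comparisons in this run can be treated as part of the algorithm's internal randomness.

**Lemma B.2.** *The null run produces $\top$ with probability at most $0.08+o(1)$.*

*Proof.* **Few requests are opened.** Let $W$ be the number of distinct requests opened. Condition on the keys, the polynomials and the history, including which password attempts were right. The password of an unopened request is then uniform among its untried values.

If fewer than $q^2/2$ values have been tried, the next attempt succeeds with probability at most $2/q^2$. At most $2N/q^2$ requests receive $q^2/2$ or more attempts. Thus $\mathbb EW\le4N/q^2$, and Markov's inequality gives
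$$\Pr[W\ge JR]\le0.08.\tag{4}$$

**Blocks cannot be skipped.** For $j\ge2$, let $E_j$ be the event that a label or token request with label $(j,\beta_j)$ is opened while $x_{j-1,R}$ is still unopened.

Fix all randomness except $\beta_j$. Consider a reference run that treats every label in block $j$ as incorrect and stops when $x_{j-1,R}$ is opened. It does not depend on $\beta_j$. The null run agrees with it until $E_j$ occurs or $x_{j-1,R}$ is opened. So $E_j$ requires $\beta_j$ to be one of at most $N$ fixed values, and
$$\Pr[E_j]\le N/q^7.$$

**Tokens cannot be skipped cheaply.** For $r\ge2$, let $F_{j,r}$ be the event that $x_{j,r}$ is opened while $x_{j,r-1}$ is still unopened and fewer than $R$ distinct point requests of block $j$ have been opened.

Fix all randomness except $f=f_{j,r}$. Follow the run until $x_{j,r-1}$ or $x_{j,r}$ is opened, or until $R$ distinct point requests of block $j$ have been opened. List these point requests in order, and call $(j,u,w)$ a *hit* if $f(u)=w$. Up to this time, the run depends on $f$ only through the positions of the hits. On $F_{j,r}$ there are two possibilities.

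- There are at least $d$ hits. The positions of the first $d$ determine those $d$ requests. Their values of $u$ are distinct, so together with the leading coefficient they determine $f$.
- There are fewer than $d$ hits. Their positions, and the episode in which $x_{j,r}$ is opened, determine that request and hence $f$.

Among the $q^d$ choices of $f$, the number that lead to $F_{j,r}$ is therefore at most
$$N\sum_{h\le d}\binom Rh\le N(R+1)^d\le N(q/2)^d.$$
So $\Pr[F_{j,r}]\le N2^{-d}\le Nq^{-10}$.

**Counting.** The union of all $E_j$ and $F_{j,r}$ has probability at most $q^{-2}+q^{-4}$. Suppose none of them occurs and $x_{j,R}$ is opened. Then either $R$ point requests of block $j$ are opened, or all of $x_{j,R},\dots,x_{j,1}$ are opened. In both cases block $j$ accounts for at least $R$ opened requests. If $j\ge2$, then $x_{j-1,R}$ is opened as well.

Producing $\top$ requires opening $x_{J,R}$. Downward induction on $j$ then gives $W\ge JR$, and (4) completes the proof. ∎

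We now couple the true run with the null run. The preferences $A_i$ and $A_0$ agree on all pairs of outcomes produced in the null run, unless one of the following happens.

- The null run produces $\top$. By Lemma B.2, this has probability at most $0.08+o(1)$.
- The null run produces $s_i$. This has probability at most $N/q^5\le1/q$.
- The index $i$ watches a correct label. By Lemma B.1(a), this has probability at most $2JK/q\le0.1$.

Indeed, every produced token is genuine, so no produced label or point certificate covers it. The certificate $\mathsf{free}$ covers it only if $i$ watches its label. Outside these three events, the two runs therefore coincide, however many comparisons are made.

For any policy $\pi$,
$$A_i(s_i,\pi)\ge(1-\alpha)\big(1-\Pr\nolimits_\pi[s_i]\big).$$
So a $\frac12$-von Neumann winner produces $s_i$ with probability greater than $1/3$. The output of the null run does this for at most two indices, and it is independent of $i$. The success probability is thus at most
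$$0.08+0.1+\frac1q+\frac2{q^5}+o(1)<\frac14.$$
This is an average over instances, so it holds for some instance in $\mathcal P\times\mathcal M$.

Finally, $N=\Omega(q^4/\ln^2q)$ and $C=\Theta_\epsilon(q^2\ln^3q)$. Hence $N\ge c_\epsilon C^2/\ln^8C$, which proves part 2 of Theorem 3. ∎
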